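# One Pooling Layer Is Bayes-Optimal: The Polynomial Mixer on Noisy Point Clouds

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Polynomial Mixer (PoM) replaces the pairwise interactions of attention by one sum over tokens. We prove that this loses essentially nothing on noisy point clouds. Take any distribution of labelled $n$-point clouds in the unit ball of a fixed dimension, observed in Gaussian noise of fixed level $\sigma$. A network with one mixer and a state of $\operatorname{polylog}n$ bits attains the Bayes risk up to $n^{-A}$, summed over all tokens, for any fixed $A$. No Transformer can beat it by more than this amount. For a data set of $M$ clouds, the network runs in $n\operatorname{polylog}n+Mn^{o(1)}$ operations, although the predictor it computes is a ratio of sums of permanents. For small noise, the worst-case state size is $\tilde\Theta(\min\{n,\sigma^{-d}\})$ bits, whatever the depth. Finally, the degree needed for contextual mapping in the presence of noise has a sharp threshold at $\log n/\log\log n$.

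## 1. Introduction

> *The object of statistical methods is the reduction of data.* — R. A. Fisher

Attention pays a quadratic price so that every pair of tokens can interact. Picard et al. [18] ask whether that price is necessary. Their Polynomial Mixer adds up polynomial features of the tokens and lets each token read the sum. They support it with experiments and with a universal approximation theorem modelled on [25].

Universality leaves their question open, because it does not bound the state. Sum pooling needs a state of dimension at least $n$ to approximate all continuous functions of $n$ points uniformly [21]. With such a state, the mixer is quadratic again. A linear-time guarantee needs a reason why a small state is enough.

We show that noise is such a reason. We consider unordered tokens of fixed dimension, observed in Gaussian noise. This is the input of a point cloud diffusion model at every step, and a standard model for scanned or jittered clouds. We assume nothing about the dependence between the points or about the labels. We compare the mixer with the Bayes predictor, which is the best of all functions of the input, and hence with every attention architecture at once.

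The Bayes predictor averages over the $n!$ matchings between clean and noisy points, so it couples all the tokens. We prove that a few moments carry all of this coupling, up to any inverse-polynomial error. Our contributions are:

- **Optimality in near-linear time.** One mixer with a polylogarithmic state is Bayes-optimal for every task. Reading the state costs $n^{o(1)}$ operations per cloud of the data set (Theorem 3.1).
- **A sharp degree.** Moments of degree $(1+o(1))\log n/\log\log n$ are necessary and sufficient to separate all clouds that remain distinguishable under noise (Theorem 3.3).
- **The limit of pooling.** At any noise level, the state required in the worst case is the covering number of a cloud at the noise scale, up to logarithmic factors. The upper bound uses one mixer, and the lower bound allows any number (Theorem 3.4).

## 2. Related Work

**Approximating Attention.** Series expansions and random features accelerate a given kernel or attention layer when its logits are controlled [8, 5, 1]. In high dimension there are conditional barriers to all subquadratic alternatives [2]. We approximate the optimal predictor directly, so we need no bound on the logits, width or depth of a competing Transformer.

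**Sum Pooling.** Deep Sets [26] are universal with latent dimension $O(nd)$ [3], and the dimension must grow with $n$ [21, 20]. These results concern uniform approximation on noiseless inputs. For conditionally independent observations, a polynomial approximation of the log-likelihood gives approximately sufficient sums [12]. We use that idea in one step. Our likelihood is a permanent and does not factor over tokens.

**Permutation Mixtures.** For a known cloud, our Bayes predictor is the permutation-invariant oracle of compound decision theory. The mean-field rule, which treats points as independent, approximates the oracle denoiser with total error $O(1)$ [9, 10, 15]. Empirical Bayes methods learn that rule with polylogarithmic total regret [14], and attention has been studied as such a method [19]. The mean-field error does not tend to zero (Section 4.3). Our approximation also captures the dependence between points, and it holds for arbitrary labels and priors. A central tool is the permanent inequality of Han and Niles-Weed [10], of which Lemma A.2 is a minor variant.

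**Computing Permanents.** The algorithm of [13] takes polynomial time of high degree. Barvinok's method [4] takes quasi-polynomial time on matrices close to the all-ones matrix. We use his zero-free region and his idea of truncating the logarithm. Weinstein [22] proposed approximating the oracle with McCullagh's leading-order formula [16]. We know of no earlier near-linear evaluation of the oracle to arbitrary inverse-polynomial accuracy.

**Moment Matching.** Matching moments makes Gaussian mixtures close [24]. It does the same for sums of independent categorical variables [7, 6], where moments are also matched cell by cell. Hsieh et al. [11] study when low-degree closeness to a product measure gives indistinguishability after noise. Theorem 3.3 compares two arbitrary shuffled clouds.

## 3. Method

Section 3.1 fixes the model. Section 3.2 treats a fixed noise level, and Section 3.3 treats cost and small noise. The proofs are in the appendix.

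### 3.1. Polymorphers on Noisy Clouds

**Architecture.** Following [18], a mixer of degree $k$ and state dimension $D$ acts on tokens $Z=(Z_1,\dots,Z_n)$ by

$$
H(Z)=\sum_{l=1}^n\sum_{q=1}^k\boldsymbol\alpha_q\odot h(W_hZ_l)^q,\qquad
\operatorname{PoM}(Z)_i=W_o\big[\operatorname{sigmoid}(W_sZ_i)\odot H(Z)\big].
$$

A block maps $Z$ to $Z+\operatorname{PoM}(Z)+\operatorname{FF}(Z+\operatorname{PoM}(Z))$. We take $h=\operatorname{ReLU}$, and FF is a two-layer ReLU network. A *Polymorpher* consists of an affine token embedding, a stack of blocks and an affine output map. A block is *pooling* if $W_o\ne0$. Size counts nonzero weights.

One exact real number could encode a whole cloud, so we measure the state in bits. At *precision* $b$, each coordinate of $H$ is rounded to the nearest of $2^b$ equally spaced values before it is read.

**Tasks.** A labelled cloud consists of points $x_1,\dots,x_n$ in the unit ball of $\mathbb R^d$ and labels $g_1,\dots,g_n\in[-1,1]$. A *task* $\mu$ is any probability law on labelled clouds. The network receives $Y=(y_1,\dots,y_n)$, where

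$$
y_i=x_{\pi(i)}+\sigma z_i .
$$

The permutation $\pi$ is uniform and the $z_i$ are standard Gaussian, independently of each other and of the cloud. Token $i$ must predict $g_{\pi(i)}$ in squared loss. The shuffle does not affect the risk of an equivariant network. Vector labels are handled coordinatewise, which covers denoising, segmentation and classification.

**Bayes Predictor.** The optimal predictor is $F_i^*(Y)=\mathbb E[g_{\pi(i)}\mid Y]$. The total risk of a predictor $F$ exceeds the optimum by

$$
\mathcal E(F)=\sum_{i=1}^n\mathbb E\big(F_i(Y)-F_i^*(Y)\big)^2 .
$$

This is a sum over tokens, with no factor $1/n$. Rescale space so that $\sigma=1$, and let $\varphi_x$ be the density of $\mathcal N(x,I_d)$. Then $F_i^*=p_i/p$, where

$$
p(Y)=\mathbb E_{\mu,\pi}\prod_l\varphi_{x_{\pi(l)}}(y_l),\qquad
p_i(Y)=\mathbb E_{\mu,\pi}\,g_{\pi(i)}\prod_l\varphi_{x_{\pi(l)}}(y_l). \tag{1}
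$$

### 3.2. Theoretical Analysis

**Theorem 3.1 (Bayes optimality).** *Fix $d$, $\sigma_0>0$ and $A>0$. For all large $n$, every $\sigma\ge\sigma_0$ and every task $\mu$, there is a Polymorpher $F$ with one pooling block such that $\mathcal E(F)\le n^{-A}$. Moreover:*

1. *The mixer acts directly on the inputs $y_i/\sigma$ and does not depend on $\mu$. It has $k=O(\log^{5/2}n)$, $D=O(k^{d+1})$ and $b=O(\log^3n)$.*
2. *The feed-forward layers consist of a shared part, which reads only the state, and a token part of size $\operatorname{polylog}n$.*
3. *If $\mu$ is uniform on $M$ labelled clouds, the shared part has size $M\exp(O(\log^{d/(d+1)}n))$. For any $\mu$, it has size at most $\exp(\operatorname{polylog}n)$.*

The proof rewrites the sum over matchings as a sum over tokens, followed by a token-wise read.

**Lemma 3.2 (Sum-and-read form).** *In the setting of Theorem 3.1, let $\mu$ be a single labelled cloud, rescale to unit noise, and put $f=\frac1n\sum_j\varphi_{x_j}$. There are a commutative algebra $\mathcal A$ of dimension $\exp(O(\log^{d/(d+1)}n))$ and analytic maps $\lambda:\mathbb R^d\to\mathcal A$ and $\beta:\mathbb R^d\to\mathcal A^*$ such that, for every $i$,*

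$$
\tilde p_i(Y)=\prod_lf(y_l)\cdot\Big\langle\beta(y_i),\ \exp\sum_l\lambda(y_l)\Big\rangle
$$

*satisfies $\|\tilde p_i-p_i\|_1=O(n^{-A-2})$.*

We next consider contextual mapping, whose main requirement is that the state separate different inputs. Picard et al. leave the necessary degree unquantified and suggest that it matters more for longer sequences. Without noise, separating all clouds by their moments requires degree $n$ (Appendix C). With noise, only clouds that some observer can still tell apart need to be separated.

Let $P_X$ be the law of $Y$ given the cloud $X$, and define

$$
\Delta_n(k)=\sup\Big\{\operatorname{TV}(P_X,P_{X'}):\ \sum_jx_j^\alpha=\sum_j(x_j')^\alpha\ \text{ for all }|\alpha|\le k\Big\}.
$$

**Theorem 3.3 (Contextual mapping under noise).** *Fix $d$, $\sigma>0$ and $c>0$, and let $k=\lfloor c\log n/\log\log n\rfloor$. Then $\Delta_n(k)\to0$ if $c>1$, and $\Delta_n(k)\to1$ if $c<1$.*

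Above the threshold, no network can distinguish noisy copies of two clouds with the same moments. Below it, some such pairs can be distinguished almost perfectly. The degree must therefore grow with the length, but only very slowly.

### 3.3. Complexity and Efficiency Analysis

**What does the optimal predictor cost?** The shared part in Theorem 3.1 has the same input at every token, so it needs to be evaluated only once. On a data set of $M$ clouds, a forward pass takes

$$
n\operatorname{polylog}n+Mn^{o(1)}
$$

operations. This is near-linear for $M\le n$. For comparison, one attention matrix has $n^2$ entries, and the data set contains $Mn$ points.

**What happens as the noise vanishes?** The state must then grow with the number of locations that the noise leaves distinguishable. Call a task *$N$-coverable* if each of its clouds lies in a union of $N$ balls of radius $\sigma$. The balls may depend on the cloud.

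**Theorem 3.4 (State size).** *Let $0<\sigma\le1$. The following hold with constants depending only on $d$.*

1. *Let $0<\varepsilon\le1/2$ and $\Lambda=\log(2n/(\sigma\varepsilon))$. Every $N$-coverable task admits a Polymorpher $F$ with one pooling block, $D=O(N\Lambda^{2d+2})$, $b=O(\Lambda^2)$ and $\mathcal E(F)\le\varepsilon$. The map from $Y$ to the state is the same for all these tasks.*
2. *There are $c,N_0>0$ such that, whenever $N_0\le N\le\min\{n,\sigma^{-d}\}$, some $N$-coverable task has the following property. Every Polymorpher whose pooled states total at most $cN$ bits has $\mathcal E(F)\ge cn$, whatever its depth, degree and size.*

Every task is coverable with $N\le\min\{n,(3/\sigma)^d\}$. At noise $\sigma=n^{-\gamma}$, the worst-case state size is thus $n^{\min\{1,\gamma d\}+o(1)}$ bits. The upper bound rests on the next lemma.

**Lemma 3.5 (Moments determine local permanents).** *Let $r\ge1$. For $j,l\in[m]$, let $v_j,u_l,u_l'\in\mathbb R^d$ satisfy $|v_j|\le2r$ and $|u_l|,|u_l'|\le1/(100r)$. Suppose that $\sum_lu_l^\alpha=\sum_l(u_l')^\alpha$ for all $|\alpha|\le k$. Then the permanents of $(e^{u_l\cdot v_j-|u_l|^2/2})_{l,j}$ and $(e^{u_l'\cdot v_j-|u_l'|^2/2})_{l,j}$ agree within a factor $\exp(m2^{-k})$.*

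## 4. Applications

### 4.1. Point Cloud Generation

**Setting.** Write the diffusion as $Y_t=tX^\pi+B_t$, where $X^\pi$ is the shuffled cloud and $B$ is a Brownian motion [17]. Then $Y_t/t$ is a noisy cloud with $\sigma=t^{-1/2}$. Fix $T$, and choose times $0=t_0<\dots<t_K=T$ with steps $\tau_j=t_{j+1}-t_j$. A sampler with denoisers $F^{(j)}$ starts at zero. From its current value $\hat Y$, it adds a Gaussian increment with mean $\tau_jF^{(j)}(\hat Y)$ and covariance $\tau_jI$. Let $\operatorname{KL}(F)$ be the relative entropy of the law of $(Y_{t_j})_j$ with respect to the law of the sampler's path.

**Results.** The process $Y_t$ is Markov, and its increments have conditional mean $\tau_j\mathbb E[X^\pi\mid Y_{t_j}]$. The chain rule gives

$$
\operatorname{KL}(F)=\operatorname{KL}(F^*)+\tfrac12\sum_j\tau_j\,\mathcal E(F^{(j)}).
$$

At $t_0$ the optimal denoiser is constant, and Theorem 3.1 applies at all later times. For every data distribution and every schedule, Polymorphers are therefore within $dTn^{-A}/2$ of the best possible denoisers.

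### 4.2. Distilling a Transformer

**Setting.** Let $\mathcal T$ be any measurable equivariant map with outputs in $[-1,1]^n$, such as a deep Transformer with hard attention. Label each cloud $X$ by $\mathcal T(X)$.

**Results.** Since $\mathcal T(Y)$ is itself a predictor, Theorem 3.1 gives a Polymorpher $F$ with one pooling block and a polylogarithmic state such that

$$
\mathbb E\|F(X+\sigma z)-\mathcal T(X)\|^2\le\mathbb E\|\mathcal T(X+\sigma z)-\mathcal T(X)\|^2+n^{-A}.
$$

Every Transformer can thus be imitated up to its own sensitivity to jitter.

### 4.3. Compound Decisions

**Setting.** Let $\mu$ be a single cloud labelled by its own coordinates, so that $F^*$ is the permutation-invariant oracle.

**Results.** Theorem 3.1 evaluates the oracle to total error $n^{-A}$ in $n\operatorname{polylog}n$ operations, with weights that depend on the cloud. The mean-field rule cannot reach this accuracy. Take $d=1$, with half the points at each of $\pm1$. Then $\sum_iF_i^*=0$, and the mean-field rule is $F_i=\tanh(y_i/\sigma^2)$. By Cauchy–Schwarz,

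$$
\mathcal E(F)\ge\tfrac1n\,\mathbb E\Big(\sum_iF_i\Big)^2=\operatorname{Var}\tanh\big((1+\sigma z_1)/\sigma^2\big),
$$

which is a positive constant.

## 5. Conclusion

On point clouds with a fixed level of noise, one polynomial sum retains essentially everything that attention could use. As the noise decreases, the necessary state grows with the covering number of the cloud, and depth does not avoid this growth.

These results concern representation and say nothing about training. The input dimension is fixed, and the exponents of the logarithms grow with it. Sequences with exact positional encodings are not covered. The near-linear running time requires a fixed noise level and a data set of near-linear size. Whether the state of Theorem 3.4 also has a fast readout remains open.

## References

[1] J. Alman, Z. Song. Fast attention requires bounded entries. NeurIPS, 2023.

[2] J. Alman, H. Yu. Fundamental limitations on subquadratic alternatives to transformers. ICLR, 2025.

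[3] T. Amir, S. Gortler, I. Avni, R. Ravina, N. Dym. Neural injective functions for multisets, measures and graphs via a finite witness theorem. NeurIPS, 2023.

[4] A. Barvinok. Computing the permanent of (some) complex matrices. Found. Comput. Math., 2016. arXiv:1405.1303.

[5] K. Choromanski et al. Rethinking attention with Performers. ICLR, 2021.

[6] C. Daskalakis, G. Kamath, C. Tzamos. On the structure, covering, and learning of Poisson multinomial distributions. FOCS, 2015.

[7] C. Daskalakis, C. Papadimitriou. Sparse covers for sums of indicators. Probab. Theory Relat. Fields, 2015.

[8] L. Greengard, J. Strain. The fast Gauss transform. SIAM J. Sci. Stat. Comput., 1991.

[9] E. Greenshtein, Y. Ritov. Asymptotic efficiency of simple decisions for the compound decision problem. IMS Lecture Notes Monogr. Ser., 2009.

[10] Y. Han, J. Niles-Weed. Approximate independence of permutation mixtures. arXiv:2408.09341.

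[11] J.-T. Hsieh, D. Kane, P. Kothari, J. Li, S. Mohanty, S. Tiegel. Rigorous implications of the low-degree heuristic. arXiv:2601.05850.

[12] J. Huggins, R. Adams, T. Broderick. PASS-GLM: polynomial approximate sufficient statistics for scalable Bayesian GLM inference. NeurIPS, 2017.

[13] M. Jerrum, A. Sinclair, E. Vigoda. A polynomial-time approximation algorithm for the permanent of a matrix with nonnegative entries. J. ACM, 2004.

[14] W. Jiang, C.-H. Zhang. General maximum likelihood empirical Bayes estimation of normal means. Ann. Statist., 2009.

[15] Y. Liang, Y. Han. Sharp mean-field analysis of permutation mixtures and permutation-invariant decisions. arXiv:2509.12584.

[16] P. McCullagh. An asymptotic approximation for the permanent of a doubly stochastic matrix. J. Stat. Comput. Simul., 2014.

[17] A. Montanari. Sampling, diffusions, and stochastic localization. arXiv:2305.10690.

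[18] D. Picard, N. Dufour, L. Degeorge, et al. PoM: A linear-time replacement for attention with the Polynomial Mixer. arXiv:2604.06129.

[19] M. Smart, S. Ganguly, N. Metya, A. Morozov, A. Sengupta. Attention as in-context empirical Bayes: A two-stage view via particle dynamics. arXiv:2605.29351.

[20] A. Syed, A. Nambiar, J. Siegel. Embedding dimension lower bounds for universality of Deep Sets and Janossy pooling. arXiv:2605.08377.

[21] E. Wagstaff, F. Fuchs, M. Engelcke, M. Osborne, I. Posner. Universal approximation of functions on sets. JMLR, 2022.

[22] A. Weinstein. On the minimum attainable risk in permutation invariant problems. arXiv:2110.06250.

[23] H. Weyl. *The Classical Groups*. Princeton University Press, 1939.

[24] Y. Wu, P. Yang. Optimal estimation of Gaussian mixtures via denoised method of moments. Ann. Statist., 2020.

[25] C. Yun, S. Bhojanapalli, A. Rawat, S. Reddi, S. Kumar. Are Transformers universal approximators of sequence-to-sequence functions? ICLR, 2020.

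[26] M. Zaheer et al. Deep Sets. NeurIPS, 2017.

# Supplementary Material

Appendix A collects three tools, and Appendices B–D prove the theorems. Unless stated otherwise, space is rescaled to unit noise. In Appendices A–C the points then satisfy $|x_j|\le R$ for a fixed $R\ge1$, and constants depend only on $d$, $R$ and $A$.

## A. Preliminary Lemmas

**Lemma A.1 (Ratios).** *Let $\hat p,\hat p_i$ be functions on a measurable set $\Omega$. Suppose that $F_i$ takes values in $[-1,1]$, and equals $\hat p_i/\hat p$ clipped to $[-1,1]$ at the points of $\Omega$ where $\hat p>0$. Then*

$$
\mathbb E|F_i-F_i^*|\le4\int_\Omega\big(|\hat p_i-p_i|+|\hat p-p|\big)+2\,\mathbb P(Y\notin\Omega).
$$

*Proof.* Where $\hat p\ge p/2$, we have $|F_i-F_i^*|\le|\hat p_i-F_i^*\hat p|/\hat p\le2(|\hat p_i-p_i|+|\hat p-p|)/p$. Elsewhere in $\Omega$, we have $|F_i-F_i^*|\le2\le4|\hat p-p|/p$. Integrate against $p$. ∎

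Since $(F_i-F_i^*)^2\le2|F_i-F_i^*|$, this also bounds $\mathcal E(F)$.

**Lemma A.2 (After Han and Niles-Weed [10]).** *Let $v_1,\dots,v_m\in\mathbb R\oplus\mathbb R^e$ satisfy $\frac1m\sum_lv_lv_l^\top\preceq(1+\frac1m)(1\oplus\Sigma)$, where $0\preceq\Sigma\prec I$. For a uniform permutation $\pi$ of $[m]$,*

$$
\big\|\mathbb E_\pi\,v_{\pi(1)}\otimes\dots\otimes v_{\pi(m)}\big\|^2\le3/\det(I-\Sigma).
$$

*Proof.* The left side is $\operatorname{per}(\langle v_l,v_{l'}\rangle)/m!$. By Wick's formula, this permanent is $\mathbb E\prod_l|\langle v_l,\xi\rangle|^2$ for a standard complex Gaussian vector $\xi$. Let $w_0=1$, and let $w_1,\dots,w_e$ be the eigenvalues of $\Sigma$. In an eigenbasis, the AM–GM inequality bounds the permanent by $(1+\frac1m)^m\,\mathbb E(\sum_aw_a|\xi_a|^2)^m$. Since $\mathbb E|\xi_a|^{2j}=j!$, the last expectation is

$$
m!\sum_{|\nu|=m}w^\nu\le m!\prod_{a\ge1}(1-w_a)^{-1}.\qquad∎
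$$

Fix a cloud. Put $f=\frac1n\sum_j\varphi_{x_j}$, $\kappa_x=\varphi_x/f$ and $\delta_x=\kappa_x-1$. Give $\mathbb R^n$ the inner product $\frac1n\sum_j\psi(j)\psi'(j)$, and define $T:\mathbb R^n\to L^2(f)$ by $T\psi=\frac1n\sum_j\psi(j)\kappa_{x_j}$. Both $T$ and its adjoint map $1$ to $1$. The singular value decomposition therefore reads

$$
\kappa_{x_j}(y)=\sum_{a\ge0}s_a\psi_a(j)\chi_a(y),\qquad s_0=1,\quad\psi_0=1,\quad\chi_0=1. \tag{2}
$$

It has at most $n$ terms, with $s_1\ge s_2\ge\dots>0$ and with both families orthonormal.

**Lemma A.3 (Smoothing).** *Let $\gamma=e^{-R^2}$.*

1. *For $q\ge1$ and $\rho\ge2$, the map $x\mapsto\delta_x^{\otimes q}\in L^2(f)^{\otimes q}$ is within $\rho^{-k}e^{2qR^2\rho^2}$ of its Taylor polynomial of degree $k$, uniformly on $|x|\le R$.*
2. *We have $s_1^2\le1-\gamma$, and $s_a\le\exp(-c_0a^{1/d})$ for all $a\ge1$ and a constant $c_0>0$.*

*Proof.* Extend $\varphi_x$ analytically to $x=u+\mathrm iw\in\mathbb C^d$, so that $|\varphi_x|=\varphi_ue^{|w|^2/2}$. Convexity gives $1/f\le\frac1n\sum_j1/\varphi_{x_j}$, and $\int\varphi_u^2/\varphi_{x_j}=e^{|u-x_j|^2}$. Hence $\|\kappa_x\|^2\le\exp((|x|+R)^2)$. Being locally bounded and pointwise holomorphic, $x\mapsto\kappa_x$ is entire.

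Since $\int\varphi_x=1$, the function $\delta_x$ is the projection of $\kappa_x$ orthogonal to the constants. For $|x|\le R$ and $|\zeta|\le\rho$, it follows that $\|\delta_{\zeta x}^{\otimes q}\|\le e^{2qR^2\rho^2}$. Cauchy's estimate in $\zeta$, together with $\sum_{j>k}\rho^{-j}\le\rho^{-k}$, proves part 1.

The matrix of $T^*T$ is symmetric and stochastic. By Cauchy–Schwarz, its entries satisfy

$$
\frac1n\int\frac{\varphi_{x_j}\varphi_{x_l}}f\ge\frac1n\Big(\int\sqrt{\varphi_{x_j}\varphi_{x_l}}\Big)^2=\frac1ne^{-|x_j-x_l|^2/4}\ge\frac\gamma n.
$$

Subtracting $\gamma/n$ from every entry leaves a nonnegative matrix with row sums $1-\gamma$, and does not change the action on vectors of mean zero. Thus $s_1^2\le1-\gamma$.

Part 1 with $q=1$ and $\rho=2$ places $T$ within $O(2^{-k})$ of an operator of rank at most $(k+1)^d$. Hence $s_a=O(2^{-a^{1/d}})$. Combining this with the bound on $s_1$ proves part 2. ∎

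## B. Proof of Theorem 3.1

### B.1. Proof of Lemma 3.2

**Truncation.** Let $Y_{-i}$ omit token $i$. Conditioning on $\pi(i)=j$ in (1) gives

$$
p_i(Y)=\frac1n\sum_jg_j\,\varphi_{x_j}(y_i)\prod_{l\ne i}f(y_l)\;L_j(Y_{-i}),\qquad
L_j=\mathbb E_\tau\prod_{l\ne i}\kappa_{x_{\tau(l)}}(y_l), \tag{3}
$$

where $\tau$ is a uniform bijection from $[n]\setminus\{i\}$ to $[n]\setminus\{j\}$. Inserting (2),

$$
L_j=\sum_{\mathbf a}s_{\mathbf a}c_{j,\mathbf a}\prod_{l\ne i}\chi_{a_l}(y_l),\qquad
s_{\mathbf a}=\prod_{l\ne i}s_{a_l},\qquad
c_{j,\mathbf a}=\mathbb E_\tau\prod_{l\ne i}\psi_{a_l}(\tau(l)).
$$

This is an orthonormal expansion in $L^2(f^{\otimes(n-1)})$.

The vectors $v_l=(\sqrt{s_a}\,\psi_a(l))_{a\ge0}$ satisfy $\sum_{l\ne j}v_lv_l^\top\preceq n\operatorname{diag}(s_a)$. Lemma A.2 with $m=n-1$, followed by Lemma A.3, gives

$$
\sum_{\mathbf a}s_{\mathbf a}c_{j,\mathbf a}^2\le3\prod_{a\ge1}(1-s_a)^{-1}\le C. \tag{4}
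$$

Note that (4) contains $s_{\mathbf a}$ only to the first power. Let $\eta=n^{-2A-4}$, and let $\tilde L_j$ keep the terms with $s_{\mathbf a}\ge\eta$. Then

$$
\|L_j-\tilde L_j\|^2=\sum_{s_{\mathbf a}<\eta}s_{\mathbf a}^2c_{j,\mathbf a}^2\le C\eta .
$$

Define $\tilde p_i$ by replacing $L_j$ with $\tilde L_j$ in (3). By Cauchy–Schwarz, $\|\tilde p_i-p_i\|_1=O(n^{-A-2})$.

**Counting.** Both $s_{\mathbf a}$ and $c_{j,\mathbf a}$ depend only on the multiplicities $\nu=(\nu_1,\nu_2,\dots)$ of the nonzero entries of $\mathbf a$. Write them as $s^\nu$ and $c_{j,\nu}$, and let $\mathcal I=\{\nu:s^\nu\ge\eta\}$. Each $\nu\in\mathcal I$ has $|\nu|=O(\log n)$, which is below $n$ for large $n$.

For every $\xi>0$, we have $|\mathcal I|\le\sum_\nu(s^\nu/\eta)^\xi=\eta^{-\xi}\prod_{a\ge1}(1-s_a^\xi)^{-1}$. Lemma A.3 gives

$$
-\sum_{a\ge1}\log(1-s_a^\xi)\le\sum_{q\ge1}\frac1q\sum_{a\ge1}e^{-c_0\xi qa^{1/d}}\le\sum_{q\ge1}\frac{d!}{q\,(c_0\xi q)^d}=O(\xi^{-d}).
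$$

Choosing $\xi=(\log n)^{-1/(d+1)}$ yields $|\mathcal I|\le\exp(O(\log^{d/(d+1)}n))$.

**The algebra.** The set $\mathcal I$ is closed downwards, so the monomials $t^\nu$ with $\nu\notin\mathcal I$ span an ideal of $\mathbb R[t_1,t_2,\dots]$. Let $\mathcal A$ be the quotient, which has dimension $|\mathcal I|$. Put

$$
u(y)=\sum_{a\ge1}\chi_a(y)\,t_a,\qquad\lambda(y)=\log(1+u(y)).
$$

The element $u(y)$ is nilpotent, so the logarithm is a finite sum. Define linear functionals by $\Phi_j(t^\nu)=s^\nu c_{j,\nu}$. Expanding the product shows that

$$
\tilde L_j(Y_{-i})=\Phi_j\Big(\prod_{l\ne i}(1+u(y_l))\Big)=\Phi_j\Big((1+u(y_i))^{-1}\exp\sum_l\lambda(y_l)\Big).
$$

The lemma follows with $\langle\beta(y),E\rangle=\frac1n\sum_jg_j\,\kappa_{x_j}(y)\,\Phi_j\big((1+u(y))^{-1}E\big)$. ∎

Taking all labels equal to $1$ gives the same representation of $p$.

### B.2. From the Algebra to Moments

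The features $\lambda$ depend on the cloud. We now replace them by monomials, which do not.

**Bounds on a complex tube.** Let $y\in\mathbb C^d$ with $|\operatorname{Im}y|\le1/R$. Each term of $f(y)/\varphi_0(y)=\frac1n\sum_je^{x_j\cdot y-|x_j|^2/2}$ has argument in $[-1,1]$. The real part of the sum is thus at least half the sum of the moduli. Consequently $\ell=\log(f/\varphi_0)$ is holomorphic on this tube, and

$$
|\ell(y)|\le C(1+|y|),\qquad|\kappa_{x_j}(y)|\le2n,\qquad|\chi_a(y)|=|T\psi_a(y)|/s_a\le2n/s_a .
$$

Give $\mathcal A$ the submultiplicative norm $\|\sum_\nu e_\nu t^\nu\|=\sum_\nu|e_\nu|\theta^{|\nu|}$, with $\theta=\eta/(4n^3)$. Only the variables with $s_a\ge\eta$ are nonzero in $\mathcal A$, so $\|u(y)\|\le1/(2n)$. By (4), $|s^\nu c_{j,\nu}|=O(1)$, and hence $\|\Phi_j\|\le\theta^{-O(\log n)}$. On the tube, therefore,

$$
\|\lambda(y)\|\le1/n,\qquad\|\beta(y)\|\le e^{C\log^2n}. \tag{5}
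$$

**Polynomial approximation.** Choose $r=O(\sqrt{\log n})$ so that all tokens lie in $K=[-r,r]^d$ with probability at least $1-n^{-A-2}$. For a constant $c>0$, the tube contains the product of $d$ Bernstein ellipses of parameter $1+c/r$ around $[-r,r]$. By Cauchy's estimate, the Chebyshev coefficients of order $\alpha$ of $\ell$, $\lambda$ and $\beta$ have norm at most $e^{O(\log^2n)}(1+c/r)^{-|\alpha|}$.

Let $\varepsilon_0=e^{-C_1\log^2n}$, where $C_1$ is a large constant. Truncating at total degree $k=O(r\log^2n)=O(\log^{5/2}n)$ gives error at most $\varepsilon_0$ on $K$. The resulting monomial coefficients $\ell_\alpha,\lambda_\alpha,\beta_\alpha$ have norm $e^{O(k)}$.

**Several clouds.** Let $\mu$ be uniform on $M$ clouds, indexed by $m$. Average the functions $\tilde p_i$ over the clouds, and let $\bar p(Y)=\frac1M\sum_m\prod_lf_m(y_l)$, which is a probability density. Then

$$
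\frac{\tilde p_i(Y)}{\bar p(Y)}=\sum_m\omega_m\Big\langle\beta_m(y_i),\ \exp\sum_l\lambda_m(y_l)\Big\rangle,\qquad
\omega=\operatorname{softmax}_m\Big(\sum_l\ell_m(y_l)\Big).
$$

Let $S_\alpha=\sum_ly_l^\alpha$ for $|\alpha|\le k$. From these moments alone, define

$$
\hat\omega=\operatorname{softmax}_m\Big(\sum_\alpha\ell_{m,\alpha}S_\alpha\Big),\qquad
\Gamma_\alpha=\sum_m\hat\omega_m\Big\langle\beta_{m,\alpha},\ \exp\sum_{\alpha'}\lambda_{m,\alpha'}S_{\alpha'}\Big\rangle. \tag{6}
$$

Softmax is $2$-Lipschitz from $\ell_\infty$ to $\ell_1$. The exponential is $e^2$-Lipschitz on the ball of radius $2$ in $\mathcal A$. By (5), for $Y\in K^n$ and $C_1$ large enough,

$$
\Big|\sum_\alpha\Gamma_\alpha y_i^\alpha-\frac{\tilde p_i}{\bar p}\Big|\le O\big(n\varepsilon_0e^{C\log^2n}\big)=O(n^{-A-2}), \tag{7}
$$

uniformly in $M$. The left side has Lipschitz constant $e^{O(k\log r)}$ with respect to small perturbations of the $S_\alpha$, the $\Gamma_\alpha$ and the evaluation point $y_i$ in the polynomial. Since $k\log r=o(\log^3n)$, the bound $O(n^{-A-2})$ survives errors of order $2^{-\log^3n}$ in these quantities.

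Let $\Gamma_\alpha'$ be the coefficients obtained when all labels equal $1$. With rounded values throughout, define

$$
F_i=\operatorname{clip}_{[-1,1]}\frac{\sum_\alpha\Gamma_\alpha y_i^\alpha}{\sum_\alpha\Gamma'_\alpha y_i^\alpha}, \tag{8}
$$

and set $F_i=0$ if the denominator is not positive. Multiply the numerator and denominator by $\bar p$. By (7), Lemma 3.2 and $\int\bar p=1$, the results are within $O(n^{-A-2})$ of $p_i$ and $p$ in $L^1(K^n)$. Lemma A.1 gives $\mathcal E(F)=O(n^{-A-1})$.

An arbitrary task reduces to this case. Round its points and labels to a fine grid, and its probabilities to rationals. This changes $p$ and $p_i$ arbitrarily little in $L^1$, and gives a uniform law on a finite list with repetitions.

### B.3. Realization as a Polymorpher

**The mixer.** For each $w\in\{0,\dots,k\}^d$, each $q\in[k]$ and each sign, let one coordinate of $H$ be $\sum_l\operatorname{ReLU}(\pm w\cdot y_l)^q$. Thus $D=2k(k+1)^d$. Each pair of signs gives $\sum_l(w\cdot y_l)^q$. The moments follow from the finite-difference identity

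$$
y^\alpha=\frac1{q!}\sum_{w\le\alpha}(-1)^{q-|w|}\binom\alpha w(w\cdot y)^q,\qquad q=|\alpha|,
$$

whose coefficients have total absolute value at most $2$. On $K^n$, the coordinates of $H$ are at most $n(kdr)^k$. Hence $b=O(\log^3n)$ bits give the required accuracy. Taking $W_s=0$ makes the gate constant, and $W_o$ copies the state into unused coordinates of each token.

**The arithmetic.** The shared part computes (6) for both sets of labels. Its input and output have $\operatorname{polylog}n$ bits, so a lookup table gives a Boolean circuit of size $\exp(\operatorname{polylog}n)$.

For the bound in terms of $M$, we may therefore assume $\log M\le\operatorname{polylog}n$. A product in $\mathcal A$ takes $O(|\mathcal I|^2)$ scalar operations. Each exponential in (6) takes $O(\log n)$ products, because its argument has no constant term. The softmax is computed after subtracting its largest argument. Intermediate values and error amplification are bounded by $\exp(\operatorname{polylog}n)$, so fixed-point arithmetic with $\operatorname{polylog}n$ bits suffices. The circuit has size $M|\mathcal I|^2\operatorname{polylog}n$, as claimed.

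The token part evaluates (8) to accuracy $n^{-A-2}$ with a circuit of size $\operatorname{polylog}n$.

**From circuits to blocks.** Each Boolean gate takes $O(1)$ ReLU units in a non-pooling block. Binary digits are extracted by repeated comparison and subtraction, with steep ramps as comparisons and $O(1)$ units per digit. Extraction is exact on the state, which lies on a grid. On the tokens it is exact outside a set of arbitrarily small volume. Since the tokens have bounded densities, we can make the failure probability at most $n^{-A-2}$. A last block clips the output to $[-1,1]$.

The network therefore has $\mathcal E(F)=O(n^{-A-1})$, which is at most $n^{-A}$ for large $n$. ∎

## C. Proof of Theorem 3.3

**Above the threshold.** Let $X$ and $X'$ have the same moments up to degree $k$. Define $f$ and $\delta_x$ from $X$, and use them for both clouds. All estimates below are uniform in the pair.

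We work in the symmetric tensor algebra of $L^2(f)$. Its product is the symmetrized tensor product, which is commutative and satisfies $\|uv\|\le\|u\|\|v\|$. Let $e_\ell$ be the elementary symmetric polynomials of $\delta_{x_1},\dots,\delta_{x_n}$, and let $U_q=\sum_j\delta_{x_j}^{\otimes q}$. Primes refer to $X'$.

The density of $P_X$ with respect to $f^{\otimes n}$ is $\mathbb E_\pi\bigotimes_l(1+\delta_{x_{\pi(l)}})$. Expand it over subsets of the tokens. A subset of size $\ell$ contributes $e_\ell/\binom n\ell$. Different subsets give orthogonal terms, because every $\delta_x$ has mean zero. Hence

$$
4\operatorname{TV}(P_X,P_{X'})^2\le\sum_{\ell=1}^n\|e_\ell-e_\ell'\|^2\Big/\binom n\ell. \tag{9}
$$

We first show that each term tends to zero. The Taylor polynomials in Lemma A.3 have equal sums over the two clouds. Taking $\rho=\sqrt k$, we obtain for each fixed $q$

$$
\|U_q-U_q'\|\le2n\,k^{-k/2}e^{2qR^2k}=n^{1-c/2+o(1)}=o(\sqrt n). \tag{10}
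$$

Also $U_1=0$, and $\|U_q\|=O(n)$ for fixed $q$, so each $U_q/n^{q/2}$ is bounded. By Newton's identities, $e_\ell/n^{\ell/2}$ is a fixed polynomial in the $U_q/n^{q/2}$ with $q\le\ell$. Together with (10), this gives $\|e_\ell-e_\ell'\|=o(n^{\ell/2})$ for each fixed $\ell$.

It remains to bound the tail of (9). Let $\vartheta=1+\gamma$ and $v_j=(1,\sqrt\vartheta\,\delta_{x_j'})$. For a scalar $t$ and a function $w$ of mean zero,

$$
\frac1n\sum_j\big(t+\sqrt\vartheta\langle\delta_{x_j'},w\rangle\big)^2\le\Big(1+\frac1n\Big)t^2+\langle w,\Sigma w\rangle,\qquad
\Sigma=\frac\vartheta n\big(U_1'\otimes U_1'+U_2'\big).
$$

Here we bounded the cross term using $2t\sqrt\vartheta\langle U_1',w\rangle\le t^2+\vartheta\langle U_1',w\rangle^2$.

By (2), the operator $U_2/n$ has norm $s_1^2\le1-\gamma$. Then (10) gives $\|\Sigma\|\le1-\gamma^2+o(1)$. The trace of $\Sigma$ is bounded, so $1/\det(I-\Sigma)$ is bounded. Lemma A.2 and the same subset expansion give

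$$
\sum_\ell\vartheta^\ell\|e_\ell'\|^2\Big/\binom n\ell=O(1).
$$

The same bound holds for $e_\ell$, by taking $X'=X$. The terms of (9) with $\ell>\ell_0$ thus sum to $O(\vartheta^{-\ell_0})$. Letting $n\to\infty$ and then $\ell_0\to\infty$ proves $\Delta_n(k)\to0$.

**Below the threshold.** We use the original units. Let $q=k+1$, and consider the two lists

$$
\cos\frac{2j\pi}q\qquad\text{and}\qquad\cos\frac{(2j+1)\pi}q,\qquad0\le j<q.
$$

Averaging over $q$ equally spaced angles removes all frequencies not divisible by $q$. The lists therefore have equal moments up to degree $q-1$, and their mean $q$-th powers differ by $2^{2-q}$. With $q=n$, this shows that separation without noise requires degree $n$.

Place each list on the first axis, repeat it $\lfloor n/q\rfloor$ times, and pad with zeros. Let $\mathrm{He}_q$ be the monic Hermite polynomial, and consider the statistic $\sum_i\mathrm{He}_q(y_{i,1}/\sigma)$. For a standard Gaussian $z$, the identity $\mathrm{He}_q(t+z)=\sum_l\binom qlt^{q-l}\mathrm{He}_l(z)$ shows that $\mathrm{He}_q(t+z)$ has mean $t^q$ and variance at most $q!(1+|t|)^{2q}$.

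The two means of the statistic thus differ by at least $n(2\sigma)^{-q}$, and its variances are at most $n\,q!(1+1/\sigma)^{2q}$. By Chebyshev's inequality, thresholding at the midpoint has error probability at most $e^{O(q)}q!/n=n^{c-1+o(1)}$. This tends to zero when $c<1$. ∎

## D. Proof of Theorem 3.4

In this section, constants depend only on $d$.

### D.1. Proof of Lemma 3.5

Barvinok [4, Theorem 1.3] proved that a complex square matrix has nonzero permanent if all its entries are within $0.195$ of $1$.

For $|\zeta|\le2$, the exponent $\zeta u_l\cdot v_j-\zeta^2|u_l|^2/2$ has modulus less than $1/20$. Therefore

$$
G(\zeta)=\log\Big(\frac1{m!}\operatorname{per}\big(e^{\zeta u_l\cdot v_j-\zeta^2|u_l|^2/2}\big)_{l,j}\Big)=\sum_{q\ge1}G_q\zeta^q
$$

is holomorphic on this disc, with $G(0)=0$ and $\operatorname{Re}G\le m/20$. The Borel–Carathéodory coefficient bound gives $|G_q|\le(m/10)2^{-q}$.

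For fixed $v_1,\dots,v_m$, the coefficient $G_q$ is a homogeneous polynomial of degree $q$ in $u_1,\dots,u_m$. It is invariant under permutations of these vectors. Such invariants are generated by the power sums $\sum_lu_l^\alpha$ [23], and homogeneity restricts these to $|\alpha|\le q$. The coefficients for $u$ and $u'$ thus agree when $q\le k$. The remaining terms change $G(1)$ by at most $(m/5)2^{-k}$. ∎

### D.2. Upper Bound

Let $\delta=c\varepsilon/n$ for a small constant $c$. Choose $r=O(\sqrt\Lambda)$, with $r\ge1$, so that $\max_i|z_i|\le r$ with probability at least $1-\delta$.

**Removing long edges.** Tile space by half-open cubes of diameter $\tau=1/(100r)$, called cells. If $y$ lies in the cell $Q$ with corner $c_Q$, put $u=y-c_Q$ and $v=x-c_Q$, and define

$$
\tilde\varphi_x(y)=\mathbf 1[|v|\le2r]\,\varphi_x(y)=\mathbf 1[|v|\le2r]\,\varphi_0(v)\,e^{u\cdot v-|u|^2/2}. \tag{11}
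$$

This equals $\varphi_x(y)$ whenever $|y-x|\le r$. Using $\tilde\varphi$ in (1) therefore changes $p$ and $p_i$ by at most $\delta$ in $L^1$. Let $\tilde F_i$ be the resulting ratio, set to zero where the denominator vanishes. Lemma A.1 gives $\mathbb E|\tilde F_i-F_i^*|\le8\delta$.

**The statistic.** Divide each cell into $J^d$ equal subcubes, where $J=\lceil n/\delta\rceil$. Let $w(y)\in\{0,\dots,J-1\}^d$ be the index of the subcube containing $y$. Moving $y$ to the corner of its subcube preserves the indicator in (11). It changes the exponent by at most $(2r+\tau)\tau/J\le\delta/n$.

Let $k=\lceil\log_2(n/\delta)\rceil$, and define

$$
\phi(y)=\big(\mathbf 1[y\in Q]\,w(y)^\alpha\big)_{Q,\ |\alpha|\le k},\qquad S(Y)=\sum_l\phi(y_l).
$$

Here $Q$ ranges over the cells meeting the ball of radius $1/\sigma+r$. We consider only inputs whose tokens lie in these cells.

**Sufficiency.** Suppose that $S(Y)=S(Y')$ and that $y_i$ and $y_i'$ lie in the same subcube. Then $S(Y_{-i})=S(Y'_{-i})$. For a fixed cloud, let

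$$
W_j(Y)=\sum_{\pi:\ \pi(i)=j}\ \prod_l\tilde\varphi_{x_{\pi(l)}}(y_l).
$$

Group these permutations according to the set of clean points matched to the tokens of $Y_{-i}$ in each cell. The cell counts are equal for $Y$ and $Y'$, so the groups correspond. By (11), each group contributes a product of three nonnegative factors:

- the value $\tilde\varphi_{x_j}(y_i)$;
- a factor that depends only on the sets assigned to the cells;
- a product, over cells, of permanents of the form in Lemma 3.5.

Rounding all tokens to subcube corners costs a factor of at most $e^\delta$ for each of $Y$ and $Y'$. After rounding, the moments in each cell agree exactly up to degree $k$. Lemma 3.5 then costs a factor of at most $e^{n2^{-k}}\le e^\delta$ in total. Thus $W_j(Y)$ and $W_j(Y')$ agree within a factor $e^{3\delta}$, for every cloud and every $j$.

Since $\tilde F_i=\mathbb E_\mu\sum_jg_jW_j\big/\mathbb E_\mu\sum_jW_j$, we obtain $|\tilde F_i(Y)-\tilde F_i(Y')|\le e^{6\delta}-1$. Up to $O(\delta)$, the value $\tilde F_i$ is therefore a function of $S(Y)$ and the subcube of $y_i$. By equivariance, one function serves for all $i$.

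**Compression.** When $\max_i|z_i|\le r$, the tokens lie in $N$ balls of radius $1+r$. They then occupy $O(N(r/\tau)^d)=O(N\Lambda^d)$ cells. Let $\mathcal S$ be the set of values of $S$ on inputs that occupy at most this many cells. Naming a cell takes $O(\Lambda)$ bits, and each occupied cell holds $O(\Lambda^d)$ integers of $O(\Lambda^2)$ bits. Hence $\log|\mathcal S|=O(N\Lambda^{2d+2})$.

A uniformly random $0/1$ row annihilates a given nonzero vector with probability at most $1/2$. By a union bound over pairs, some $0/1$ matrix $V$ with $D=\lceil2\log_2|\mathcal S|\rceil$ rows is injective on $\mathcal S$. The entries of $VS(Y)=\sum_lV\phi(y_l)$ are nonnegative integers of $O(\Lambda^2)$ bits.

**The network.** Shrink the subcubes to disjoint compact sets, by so little that some token falls in the removed region with probability at most $\delta$. On their union, $V\phi$ is continuous. A first, non-pooling block approximates it within $1/(4n)$ in each coordinate.

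The second block sums these features with a mixer of degree one. Rounding to integers gives exactly $VS(Y)$. The desired output is locally constant on a compact set of pairs (token, state), so the feed-forward layer of this block approximates it within $\delta$. A last block clips the output to $[-1,1]$.

The exceptional events have probability at most $2\delta$. Therefore $\mathcal E(F)=O(n\delta)\le\varepsilon$. ∎

### D.3. Lower Bound

We use the original units. We choose a large constant $\Delta$, then a small constant $c_1$, and then a large $N_0$.

Place $N'=\lfloor c_1N\rfloor\ge c_1N/2$ sites in the ball of radius $1/2$, at mutual distances at least $\Delta\sigma$. This is possible because $N\le\sigma^{-d}$. Give each site $m$ or $m+1$ points, where $m=\lfloor n/N'\rfloor\ge\lfloor1/c_1\rfloor$. Draw independent uniform signs $\theta_a$. Shift all points of site $a$ by $\sigma\theta_a$ along the first axis, and label them $\theta_a$. Since $\sigma\le1/2$ for large $N_0$, this defines an $N$-coverable task.

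Let $v_0>0$ be the least mean squared error for estimating a uniform sign $\theta$ from $\theta+z$, with $z$ standard Gaussian.

**The Bayes risk is small.** Assign each token to its nearest site. Let it vote with the sign of its first coordinate relative to that site, and output the majority vote of the site. A token is misassigned with probability at most $\delta_1=\mathbb P(|z_1|\ge\Delta/2-1)$.

Under the true assignment, the votes are independently correct with probability above $0.84$. By Hoeffding's inequality, a site then has a correct margin above $m/2$, except with probability $e^{-c'm}$. Such a margin is overturned only if more than $m/2$ misassigned tokens enter or leave the site. Each misassigned token affects two sites, so this happens at no more than $4\delta_1n/m$ sites in expectation.

The expected number of wrong outputs is thus at most

$$
\delta_1n+(m+1)\big(N'e^{-c'm}+4\delta_1n/m\big)\le n\big(9\delta_1+2e^{-c'm}\big).
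$$

Each wrong output costs $4$. Our choice of constants makes the Bayes risk at most $v_0n/4$.

**A small state has large risk.** Let $H$ list all pooled states, with $B$ bits in total. By induction over the blocks, $F_i$ is a function of $y_i$ and $H$. Clipping does not increase the risk, so we may assume that each token's loss lies in $[0,4]$.

Condition on $\pi$, and put $V_i=(g_{\pi(i)},y_i)$ and $I_i=I(V_i;H)$. Split the tokens into $m+1$ groups, each containing at most one token per site. Within a group the $V_i$ are independent, so their informations $I_i$ sum to at most $B$. Hence

$$
\frac1n\sum_iI_i\le\frac{(m+1)B}n\le\frac{2B}{N'}.
$$

If $H$ were independent of $V_i$, token $i$ would have risk at least $v_0$. By Pinsker's inequality, its actual risk is at least $v_0-4\sqrt{I_i/2}$. By concavity, the total risk is at least $n(v_0-4\sqrt{B/N'})$.

For $B\le(v_0/8)^2N'$, this is at least $v_0n/2$. Subtracting the Bayes risk gives $\mathcal E(F)\ge v_0n/4$. ∎
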